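\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\nrm}[1]{\|#1\|_{L^2}}

\title{Provable Methods for Training Deep Sparse Networks\\ on Discrete Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment methods for training neural networks rest on Stein's lemma, which needs a continuous input with a known score function. We remove both requirements for smooth networks whose first layer is incoherent and reduces the dimension polynomially. The expected derivatives of such a network can be computed in polynomial time, to any inverse-polynomial accuracy, from samples whose inputs are discrete, locally dependent and of unknown law. Under sparse connectivity this yields the first layer. For independent inputs, such as random bits, we recover the whole network: all weights and biases of a well-conditioned sparse $\tanh$ network of any fixed depth are found in polynomial time, using one noisy binary label per sample. This last result makes no nondegeneracy assumption on the moments.
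\end{abstract}

\paragraph{Keywords:} Deep feedforward networks, discrete inputs, sparse connectivity, Stein's lemma, cumulants.

\section{Introduction}

\citet{SA14} observed that the correlation between the label and the score function of the input equals, up to sign, the expected Jacobian of the network. Its rows lie in the row span of the first weight matrix, and a sparse matrix can be extracted from its row span. Their paper ends with three obstacles. The input must be continuous, the labels must outnumber the neurons, and only the first layer is reached.

The first obstacle looks fundamental. A discrete input has no score function. Summation by parts produces finite differences, and these do not lie in the row span of the weights. The resulting bias stays the same however many samples are drawn.

In this paper we show that the bias can be computed from the data and removed, without knowing the weights, the upper layers or the input law. We then use this tool to overcome the other two obstacles as well.

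\subsection{Summary of Results}

Let $x$ have $n$ coordinates and let $\E[y|x]=F(x)=g(A_1x)$, where $g$ is unknown and smooth. Suppose that each coordinate vector has a polynomially small projection on the row span of $A_1$.

Our first result (Theorem~\ref{thm:stein}) is a substitute for Stein's lemma. For any fixed $r$ and $c$, it computes $\E[\nabla^rF(x)]$ to accuracy $n^{-c}$ in polynomial time. The input may be discrete or continuous, and may have unknown local dependencies. The idea is that the bias involves only near-diagonal entries of higher derivative tensors. These tensors are supported on an incoherent subspace, so those entries can be imputed, and repeating the imputation is a contraction. Sparse connectivity then gives the rows of $A_1$ under a nondegeneracy condition (Theorem~\ref{thm:first}).

Our second result (Theorem~\ref{thm:deep}) recovers every weight and bias of a deep $\tanh$ network with independent inputs and a single output. Its assumptions are deterministic conditions on the connectivity, the conditioning and the saturation of the layers. They hold for Bernoulli--Gaussian weights in a range of widths and sparsities (Proposition~\ref{prop:random}). The main step is to prove that such a network cannot hide any direction of any layer from moments of bounded order (Proposition~\ref{prop:nondeg}).

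\subsection{Related Work}

The closest work is that of \citet{SA14}. \citet{JSA15} use higher-order score functions to learn one hidden layer from a scalar label, and \citet{GMOV18} estimate these functions nonparametrically. All three need a density. For single-index models with non-Gaussian inputs, \citet{ALPV14} and \citet{GW19} bound the bias of the linear estimator, but do not remove it. For a single threshold unit on the cube, inverting the first moments is the Chow parameters problem \citep{OS11}.

Polynomial regression predicts well under weakly dependent discrete laws \citep{CGMV26}, under strongly log-concave laws \citep{Biz27}, and for random deep networks \citep{DSV23}. The degree in these results grows with the accuracy, so they do not give polynomial time at inverse-polynomial error, and they do not return the weights. Generic deep $\tanh$ networks are identifiable from the exact function \citep{Fef94}. The recovery methods of \citet{FFKR21} and \citet{TCDF26} query the network at chosen real points. \citet{Dan26} and \citet{RDKL26} learn other hierarchical models layer by layer. We know of no earlier polynomial-time guarantee for recovering a deep sigmoidal network from random discrete examples.

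We borrow three ideas. Cumulant expansions go back to \citet{Bar86} and \citet{KKP96}, and \citet{EKS19} treat dependent variables. Imputing the diagonal of an incoherent low-rank matrix is familiar from factor analysis \citep{SCPW12,ZCW22}. The linear programs of Section~\ref{sec:weights} are those of \citet{SWW12}.

\section{Moments of a Network with Discrete Input}

Throughout, $K\ge2$ and $\delta\in(0,1)$ are constants, and $n$ is large in terms of all constants. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. Running time counts real arithmetic operations and evaluations of elementary functions.

\subsection{Feedforward model}

We observe i.i.d.\ pairs $(x,y)$ with $|y|\le n^K$ and
\[
\E[y|x]=F(x)=g(A_1x),\qquad A_1\in\R^{k\times n}.
\]
Let $\Pi$ be the orthogonal projector onto the row span of $A_1$.

\paragraph{Assumptions}
\begin{enumerate}
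\item[A.1] \textbf{Locally dependent input:} We have $x\in[-K,K]^n$ and $\Sigma:=\operatorname{Cov}(x)\succeq I/K$. There is a graph on $[n]$ of degree at most $\log^Kn$ with the following property. If two disjoint sets of coordinates are joined by no edge, then any $[-1,1]$-valued functions of the two sets have covariance at most $e^{-\log^2n}$.
\item[A.2] \textbf{Incoherent first layer:} $\Pi_{ii}\le\eta:=n^{-\delta}$ for all $i$.
\item[A.3] \textbf{Smoothness:} For each fixed $m\ge0$, we have $|\nabla^mF|=O(n^{K+\delta m/8})$ on $[-K,K]^n$.
\end{enumerate}

The learner knows neither the input law nor the graph. The dependence condition in A.1 holds for independent coordinates. It also holds for Markov chains and hidden Markov models with transition probabilities bounded below, by joining positions within distance $\log^3n$. Since $\operatorname{tr}\Pi=\operatorname{rank}A_1$, Assumption A.2 forces the rank to be at most $n^{1-\delta}$.

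Assumption A.3 is mild. Consider a network of fixed depth with bounded spectral norms, whose activations $\sigma$ have bounded derivatives of every positive order. Then every neuron $\phi$ satisfies
\begin{equation}\label{eq:smooth}
|\nabla^m\phi|=O(1)\qquad(m\ge1),
\end{equation}
whatever the widths. Indeed, composing a function with $A$ applies $A^\top$ to each mode of its derivatives. Composing with $\sigma$ gives a bounded number of terms, in which modes are multiplied by bounded diagonal matrices and copied by the isometries $e_j\mapsto e_j^{\otimes b}$.

\subsection{Method-of-moments: correcting the label-input correlations}

We want the tensors $T_m:=\E[\nabla^mF(x)]$. They satisfy $T_m=\Pi^{\otimes m}T_m$. For standard Gaussian input, $T_1=\E[yx]$. For uniform bits and polynomial $F$, we have instead
\[
\E[yx_i]=(T_1)_i-\tfrac13(T_3)_{iii}+\tfrac2{15}(T_5)_{iiiii}-\cdots.
\]
Since $x_i^3=x_i$, no further moment of $x_i$ reveals $(T_3)_{iii}$. We must infer it from the other entries of $T_3$.

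For a general input, let $\Lambda(u)=\log\E e^{u\cdot x}$ and define the Appell polynomials and their label moments by
\[
\Psi_r(x)=\nabla_u^r\,e^{u\cdot x-\Lambda(u)}\big|_{u=0},\qquad M_r=\E[y\Psi_r(x)].
\]
Let $\kappa_{a,b}$ be the cumulant tensor of $x$ of order $a+b$, viewed as a map from order-$b$ tensors to order-$a$ tensors. Put
\begin{equation}\label{eq:K}
\cK_{r,m}=\sum_{\{\pi_1,\dots,\pi_q\}}\ \sum_{\substack{b_1+\dots+b_q=m\\ b_i\ge1}}\ \bigotimes_{i=1}^q\frac{\kappa_{|\pi_i|,b_i}}{b_i!}.
\end{equation}
The outer sum is over partitions of the $r$ output modes. The $i$-th factor sends the $i$-th consecutive group of $b_i$ input modes to the output modes in $\pi_i$. The term with $q=r=m$ is $\Sigma^{\otimes r}$. Let $\cB_{r,m}$ be $\cK_{r,m}$ with this term removed when it is present.

We will see that $M_r\approx\Sigma^{\otimes r}T_r+\sum_m\cB_{r,m}T_m$. Algorithm~\ref{alg:stein} solves this system using the convex set
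\[
\cC=\{C\in\R^{n\times n}:\ \|C\|\le1,\ \text{every row of $C$ has norm at most }\sqrt\eta\},
\]
which contains $\Pi$.

\begin{algorithm}[t]
\caption{Expected derivatives without a score function}
\label{alg:stein}
\begin{algorithmic}[1]
\REQUIRE Labeled samples and an order $R$.
\STATE Estimate $\Sigma$, $M_r$ and $\cB_{r,m}$ for $1\le r,m\le R$ from empirical moments. Set every $\widehat T_m=0$.
\FOR{$R$ rounds}
\STATE For each $m$, let $C_m$ minimize $|((I-C)\otimes I^{\otimes(m-1)})\widehat T_m|$ over $C\in\cC$.
\STATE For all $r$ at once, set $\widehat T_r\leftarrow(\Sigma^{-1})^{\otimes r}\big(M_r-\sum_{m=1}^R\cB_{r,m}C_m^{\otimes m}\widehat T_m\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Results}

\begin{theorem}\label{thm:stein}
Let A.1--A.3 hold. For all constants $D$ and $c$ there are constants $R$ and $c'$ such that Algorithm~\ref{alg:stein}, with polynomially many samples and operations, achieves
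\[
|\widehat T_r-\E[\nabla^rF(x)]|\le n^{-c}\qquad(1\le r\le D)
\]
with probability at least $1-e^{-n}$. The same holds if we only have $|\E[y|x]-F(x)|\le n^{-c'}$.
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:expand} and Lemma~\ref{lem:small} below. Let $w=\eta^{1/4}=n^{-\delta/4}$. Choose $R\ge D$ so that $\epsilon:=n^{K-\delta R/8}\le w^Dn^{-c-1}$. By A.3, $w^m|T_m|=O(n^{K-\delta m/8})$. We track
\[
e=\max_{r\le R}w^r|\widehat T_r-T_r|,
\]
which starts at $O(n^K)$. Suppose first that the moments and the minimizers are exact.

By Proposition~\ref{prop:expand}, for a large enough constant $L$ the new value of $\Sigma^{\otimes r}(\widehat T_r-T_r)$ is within $\epsilon$ of
\begin{equation}\label{eq:error}
\sum_{m\le R}\cB_{r,m}\big(T_m-C_m^{\otimes m}\widehat T_m\big)+\sum_{R<m\le L}\cB_{r,m}\Pi^{\otimes m}T_m.
\end{equation}
Fix $m\le R$ and drop this subscript. Since $\Pi\in\cC$, the minimum in line 3 is at most $|\widehat T-T|$. Let $X_a$ be $T$ with $C-I$ applied to its $a$-th mode. As $T$ is symmetric and $\|C-I\|\le2$, we get $|X_a|\le3|\widehat T-T|$ for every $a$. Telescoping gives
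\[
C^{\otimes m}\widehat T-T=C^{\otimes m}(\widehat T-T)+\sum_{a=1}^m\big(C^{\otimes(a-1)}\otimes I\otimes\Pi^{\otimes(m-a)}\big)X_a.
\]
Lemma~\ref{lem:small} applies to every term here and to the second sum in \eqref{eq:error}. Since $\|\Sigma^{-1}\|\le K$,
\[
e_{\rm new}\le n^{o(1)}w\,(e+\epsilon)+O(\epsilon)\le n^{-\delta/8}e+O(\epsilon).
\]
After $R$ rounds $e=O(\epsilon)$, which is the claim.

The entries of $\Sigma$, $M_r$ and $\cB_{r,m}$ are fixed polynomials in moments of order at most $2R$. By Hoeffding's inequality they can be estimated to any inverse-polynomial accuracy with the stated probability. The convex programs can be solved to any such accuracy in polynomial time. The iterates are polynomially bounded. Hence these errors, and a label bias of $n^{-c'}$, add at most $\epsilon$ per round once the exponents are large enough.
\end{proof}

Call a quantity \emph{tiny} if it is $n^{-\omega(1)}$. Suppose the indices of a joint cumulant split into two disjoint nonempty groups with no edge between them. By A.1 the joint moments factor up to a tiny error, so the cumulant is tiny. Only $n^{o(1)}$ connected tuples of a fixed length contain a given index. Therefore
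\begin{equation}\label{eq:sum}
\max_i\sum_{j_2,\dots,j_m}|\kappa(i,j_2,\dots,j_m)|\le n^{o(1)}.
\end{equation}

\begin{proposition}[Cumulant expansion]\label{prop:expand}
Under A.1--A.3, for fixed $r,L\ge1$,
\[
\Big|\E[F\Psi_r]-\sum_{m=1}^L\cK_{r,m}T_m\Big|\le n^{r/2+K-3\delta(L+1)/8+o(1)}.
\]
\end{proposition}

\begin{proof}
For the function $e^{v\cdot x}$ with small $v$,
\[
\E[e^{v\cdot x}\Psi_r]=e^{\Lambda(v)}\,\nabla_u^r\,e^{\Lambda(u+v)-\Lambda(u)-\Lambda(v)}\big|_{u=0}.
\]
The last exponent vanishes at $u=0$, and its $a$-th derivative there is $\sum_{b\ge1}\kappa_{a,b}v^{\otimes b}/b!$. Also $\E\nabla^me^{v\cdot x}=e^{\Lambda(v)}v^{\otimes m}$. Apply Fa\`a di Bruno's formula and compare Taylor coefficients in $v$. This shows that the expansion is exact for every polynomial of degree at most $L$.

Now fix an output tuple $I$, and write the $I$-th entry of the expansion as $\sum_J\cK(I,J)\,\E\partial_JF$, over tuples $J$ of length at most $L$. Let $B_a$ be the set of vertices within distance $a$ of $I$, and let $B=B_{L+1}$, so $|B|=n^{o(1)}$. Call $B_{a+1}\setminus B_a$, for $0\le a\le L$, the $a$-th shell. Every cumulant in \eqref{eq:K} contains an index of $I$. Thus
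\begin{equation}\label{eq:shell}
\text{if $J$ misses the $a$-th shell and $J\not\subset B_a$, then $\cK(I,J)$ is tiny.}
\end{equation}
Every $J$ misses some shell, so we may restrict the sum to $J\subset B$.

Replace $F$ by its Taylor polynomial of degree $L$ in the variables $x_B$, about $x_B=0$. Since $F=F\circ\Pi$ and $|\Pi e_i|\le\sqrt\eta$, each partial derivative of order $L+1$ is at most $\eta^{(L+1)/2}|\nabla^{L+1}F|$. The replacement therefore changes $F$, and each $\partial_JF$ with $J\subset B$, by at most $n^{K-3\delta(L+1)/8+o(1)}$. The same bound holds for the change in both sides of the expansion.

The Taylor polynomial is a sum of $n^{o(1)}$ terms. Each is a monomial of degree at most $L$ in $x_B$ times a polynomially bounded function of the other variables. The monomial misses some shell $a$. So the term equals $PG$, where $P$ is a monomial in $x_{B_a}$ and $G$ depends only on variables outside $B_{a+1}$.

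The entry $(\Psi_r)_I$ is bounded and depends only on $x_I$. Hence $\E[PG(\Psi_r)_I]=\E[P(\Psi_r)_I]\,\E G$ up to a tiny error. On the other side, tuples $J$ that meet the shell contribute zero. By \eqref{eq:shell} only $J\subset B_a$ remain, and for these $\E\partial_J(PG)=\E[\partial_JP]\,\E G$ up to a tiny error. The two sides now agree by the polynomial case. Summing squares over the $n^r$ tuples $I$ finishes the proof.
\end{proof}

\begin{lemma}[The bias is small on incoherent tensors]\label{lem:small}
Let $C_1,\dots,C_m$ have operator norm at most $1$, and let all but at most one of them lie in $\cC$. With $w=\eta^{1/4}$, every tensor $X$ satisfies
\[
w^r\,|\cB_{r,m}(C_1\otimes\dots\otimes C_m)X|\le n^{o(1)}w^{m+1}|X|.
\]
\end{lemma}

\begin{proof}
Take a term of \eqref{eq:K} with $q$ factors. In each factor choose one input mode, making sure that the exceptional mode is chosen. Absorb the matrices on the chosen modes into $X$. Each factor then has the form $\kappa_{a,b}(I\otimes C_2'\otimes\dots\otimes C_b')$ with $C_i'\in\cC$.

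Apply this factor to a tensor $Z$ with slices $Z_j$ along the first mode. The $I$-th entry of the result is at most $\eta^{(b-1)/2}\sum_J|\kappa(I,J)|\,|Z_{j_1}|$. By \eqref{eq:sum} and the Schur test, the factor has norm at most $n^{o(1)}\eta^{(b-1)/2}$. The whole term thus has norm at most $n^{o(1)}w^{2(m-q)}$. Finally $r+2(m-q)\ge m+1$, because $q\le\min(r,m)$ and the term $q=r=m$ was removed.
\end{proof}

\begin{remark}[Role of incoherence]
Some condition like A.2 is necessary. On $\{\pm1\}^n$, the functions $F$ and $F+\sin(\pi x_1)$ produce the same data, yet their expected gradients differ by $\pi e_1$. On the other hand, Theorem~\ref{thm:stein} uses neither sparsity nor any lower bound on the singular values of the $T_m$.
\end{remark}

\section{Learning the Weight Matrices}\label{sec:weights}

The tensors $T_m$ give an approximate row span. Algorithm~\ref{alg:rows} turns it into the rows. It is the method of \citet{SWW12} with a threshold added, and we prove the stability that we need. A \emph{probe} is a vector of the form $e_i$ or $e_i\pm e_{i'}$.

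\begin{algorithm}[t]
\caption{Sparse rows from an approximate row span}
\label{alg:rows}
\begin{algorithmic}[1]
\REQUIRE A subspace $\widehat V$, its accuracy $\epsilon$, and the fan-in bound $s$.
\STATE For each probe $p$, let $\hat v_p$ maximize $p\cdot v$ over $v\in\widehat V$ with $\|v\|_1\le1$.
\STATE Keep $\hat v_p$ if $p\cdot\hat v_p\ge n^{-K}/2$ and at most $s$ of its entries exceed $\sqrt\epsilon$ in magnitude.
\STATE Output the kept vectors, discarding duplicates (those within $\ell_1$ distance $1/2$, up to sign).
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for the first layer}

Here the label may have polynomially many coordinates, each satisfying A.3. Reshape each $T_r$ as an $n^{r-1}\times n$ matrix. Stack these matrices, over the coordinates of the label and over $1\le r\le D$, into a matrix $\Gamma$. Assumption A.5 is stated for any matrix $A$ with rows $a_j$ and at most $n$ columns, and $\bar a_j=a_j/\|a_j\|_1$.

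\paragraph{Assumptions}
\begin{enumerate}
\item[A.4] \textbf{Nondegeneracy:} For some constant $D$, the $k$-th singular value of $\Gamma$ is at least $n^{-K}$.
\item[A.5] \textbf{Sparse connectivity:} $A$ has full row rank, with singular values in $[1/K,K]$. For some known $s$ and some $t\ge\log n$:
\begin{enumerate}
\item each neuron has between $0.9s$ and $s$ inputs, each input feeds at most $t$ neurons, and two neurons share at most $s/t^{10}$ inputs;
\item the nonzero weights have magnitude in $[n^{-K},t/\sqrt s]$;
\item each neuron $j$ has a probe $p$ with $|p\cdot\bar a_j|\ge n^{-K}$ and $|p\cdot\bar a_j|\ge\frac32|p\cdot\bar a_{j'}|$ for all $j'\ne j$.
\end{enumerate}
\end{enumerate}

For $D=1$, Assumption A.4 is a quantitative form of the nondegeneracy condition of \citet{SA14}. For $D\ge2$ it allows a scalar label. The connectivity pattern in A.5 is unknown to the learner.

\begin{theorem}\label{thm:first}
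Let A.1--A.4 hold and let $A_1$ satisfy A.5. For every constant $c$, the normalized rows of $A_1$ can be recovered, up to order and sign, to accuracy $n^{-c}$ in polynomial time with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:stein} gives $\widehat\Gamma$ to any inverse-polynomial accuracy. The rows of $\Gamma$ lie in the row span of $A_1$. So the projector onto the top $k$ right singular vectors of $\widehat\Gamma$ is within $2n^K\|\widehat\Gamma-\Gamma\|$ of $\Pi$. Now apply Lemma~\ref{lem:rows}.
\end{proof}

\begin{lemma}[Stable $\ell_1$ optimization]\label{lem:rows}
Let $A$ satisfy A.5 and have row span $V$. Suppose the projectors onto $V$ and $\widehat V$ differ by at most $\epsilon$, a small enough inverse power of $n$. Then Algorithm~\ref{alg:rows} outputs exactly one vector for each row, within $n^{O(1)}\sqrt\epsilon$ of $\pm\bar a_j$.
\end{lemma}

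\begin{proof}
Let $S_j$ be the support of $a_j$, and let $u=\sum_{j'\ne j}c_{j'}a_{j'}$. By the Schur test, the submatrix of the other rows on the columns $S_j$ has norm at most $t^{-7/2}$. So $\|u_{S_j}\|_1\le\sqrt s\,t^{-7/2}|c|$. Also $\|u\|_\infty\le t^{3/2}|c|/\sqrt s$, which gives $\|u\|_1\ge|u|^2/\|u\|_\infty\ge\sqrt s\,|c|/(K^2t^{3/2})$. Therefore
\begin{equation}\label{eq:gamma}
\|u_{S_j}\|_1\le\gamma\|u\|_1,\qquad\gamma=K^2/t^2.
\end{equation}

Let $\epsilon'$ denote quantities of size $n^{O(1)}\epsilon$. Fix a probe with $p\cdot\hat v_p\ge n^{-K}/2$, and let $\mathrm{OPT}$ be the value of its program over $V$. Projecting and rescaling shows that $\hat v_p$ is within $\epsilon'$ of some $v=\sum_jc_j\bar a_j$ with $\|v\|_1\le1$ and $p\cdot v\ge(1-\epsilon')\mathrm{OPT}$.

Let $J$ be the set of at most $2t$ neurons fed by the inputs in $p$. Split $v=v'+v''$ into the rows in $J$ and the rest. Summing \eqref{eq:gamma} over $J$ gives
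\[
1\ge\|v'\|_1+(1-4t\gamma)\|v''\|_1\ge\|v'\|_1+0.9\|v''\|_1.
\]
Since $p\cdot v=p\cdot v'\le\mathrm{OPT}\|v'\|_1$, we get $\|v'\|_1\ge1-\epsilon'$ and $\|v''\|_1\le\epsilon'$.

Each row in $J$ has at least $0.8s$ inputs shared with no other row in $J$. On these inputs $\bar a_j$ has magnitude at least $n^{-K-1}$. If two coefficients in $J$ exceeded $n^{K+2}\sqrt\epsilon$, then $\hat v_p$ would have $1.6s$ entries above the threshold. So every kept vector is within $n^{O(1)}\sqrt\epsilon$ of some $\pm\bar a_j$.

Conversely, let $p$ be the probe of neuron $j$. Its value passes the first test in line 2. Put $\rho=\sum_{j'\in J\setminus\{j\}}|c_{j'}|$. By \eqref{eq:gamma}, $\|c_j\bar a_j+u\|_1\ge|c_j|+(1-2\gamma)\|u\|_1$. Iterating this over $J$ gives $1\ge|c_j|+0.9\rho$. Thus
\[
p\cdot v\le|p\cdot\bar a_j|\,(|c_j|+\tfrac23\rho)\le\mathrm{OPT}\,(1-0.2\rho).
\]
So $\rho\le\epsilon'$, and $\hat v_p$ is within $\epsilon'$ of $\pm\bar a_j$ and is kept. Finally $\|\bar a_j\pm\bar a_{j'}\|_1\ge1$ for $j\ne j'$, so line 3 leaves one vector per row.
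\end{proof}

\subsection{Extension to all layers of a deep network}

Fix a depth $d\ge2$ and consider the network
\[
h_0=x,\qquad z_l=A_lh_{l-1}+b_l\in\R^{n_l},\qquad h_l=\tanh(z_l),\qquad \E[y|x]=f(x)=h_d,
\]
where $n_d=1$ and $y\in[-1,1]$. For $y\in\{\pm1\}$ this is a binary classifier with a logistic output. The widths are known.

\paragraph{Assumptions}
\begin{enumerate}
\item[B.1] \textbf{Independent input:} The $x_i$ are independent, lie in $[-K,K]$, and have variance at least $1/K$. Their laws are unknown.
\item[B.2] \textbf{Well-conditioned layers:} Each $A_l$ has full row rank, with singular values in $[1/K,K]$. For $l\ge2$, its columns have norm at least $n^{-K}$, and the projector onto its row span has diagonal entries at most $1/4$.
\item[B.3] \textbf{No saturation:} $|\E z_{l,j}|\le K$ for every neuron.
\end{enumerate}

\begin{theorem}\label{thm:deep}
Let A.2 and B.1--B.3 hold, and let $A_1,\dots,A_{d-1}$ satisfy A.5. For every constant $c$ there is an algorithm that uses $n^{O_{K,\delta,d,c}(1)}$ samples and operations and, with probability at least $1-2^{-n}$, recovers all $A_l$ and $b_l$ to accuracy $n^{-c}$, up to permutations and sign changes of the hidden neurons.
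\end{theorem}

Assumption A.4 is absent, because we prove it at every layer. From now on the exponents in $n^{O(1)}$ depend only on $K,\delta,d$, and not on the accuracy. We use the notation
\[
\Delta_m=\Diag(1-h_m^2),\qquad J_m=\partial h_m/\partial x=\Delta_mA_m\cdots\Delta_1A_1.
\]
Let $N_m$ be the projector onto $\ker A_{m+1}$, with $A_{d+1}=0$ and $N_d=1$. For $m<d$, write $N_m=I-P$. The entrywise square $N_m\circ N_m$ equals $I-2\Diag(P_{jj})+P\circ P$. So by B.2 and the Schur product theorem, for every $m$,
\begin{equation}\label{eq:had}
N_m\circ N_m\succeq I/2.
\end{equation}

\subsubsection{Nondegeneracy holds at every layer}

We first compare differences with derivatives. Let $x^{i,\tau}$ be $x$ with its $i$-th coordinate replaced by $\tau\in[-K,K]$.

\begin{lemma}\label{lem:diff}
Let $\xi$ be a smooth tensor-valued function of $\Pi x$, and let $x\in[-K,K]^n$. Suppose that for each fixed $r\ge1$ we have $|\nabla^r\xi|=O(\Theta)$ within distance $2K$ of $x$. Then
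\[
\sum_i\sup_\tau\big|\xi(x^{i,\tau})-\xi(x)-(\tau-x_i)\partial_i\xi(x)\big|^2=O(\eta\Theta^2).
\]
\end{lemma}

\begin{proof}
Expand to order $L=\lceil1/\delta\rceil$. The squared remainders sum to $O(n\eta^{L+1}\Theta^2)=O(\eta\Theta^2)$. For $2\le r\le L$, Assumption A.2 gives $|\partial_i^r\xi|\le\eta^{(r-1)/2}|\nabla^{r-1}\partial_i\xi|$. Hence $\sum_i|\partial_i^r\xi|^2\le\eta|\nabla^r\xi|^2$.
\end{proof}

Call $z=a\cdot h_m+b$ a \emph{regular form} if $|a|=O(1)$ and $|\E z|=O(1)$, with $a$ in the row span of $A_1$ when $m=0$. Every pre-activation is a regular form. By \eqref{eq:smooth} and Lemma~\ref{lem:diff}, $\sum_i\sup_\tau(z(x^{i,\tau})-z(x))^2\le v$ for a constant $v$. For independent inputs this implies $\Pr(|z-\E z|>u)\le2e^{-u^2/4v}$ \citep{BLM03}. So regular forms are uniformly subgaussian.

\begin{proposition}\label{prop:nondeg}
Let A.2 and B.1--B.3 hold. There is $D=D(K,\delta,d)$ such that, for $n\ge D$, every layer $l$ and every $u\in\R^{n_l}$,
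\[
\max_{0\le r\le D}\Big|\E\,\nabla_x^r\Big(u\cdot\frac{\partial f}{\partial z_l}\Big)\Big|\ge\frac{n^{-Kd}}{D}\,|u|.
\]
\end{proposition}

\begin{proof}
\emph{Path tensors.} Let $u\ne0$. We have $u\cdot\partial f/\partial z_l=\Delta_dA_d\Delta_{d-1}\cdots A_{l+1}\Delta_lu$. For $S\subset\{l,\dots,d\}$, define a tensor $P_S$ with one index $j_m$ for each $m\in S$, by replacing $\Delta_m$ with $e_{j_m}e_{j_m}^\top$ in this product. Then $P_\emptyset$ is the function of interest, and
\begin{equation}\label{eq:path}
\nabla P_S=-2\sum_{m\in\{l,\dots,d\}\setminus S}P_{S\cup\{m\}}\Diag(h_m)J_m,
\end{equation}
where the matrices act on the index $j_m$. Put $\Theta(x)^2=\sum_S|P_S(x)|^2$. The tensor $P_{\{l,\dots,d\}}$ is constant, and the column bounds in B.2 show that its norm is at least $n^{-Kd}|u|$.

It therefore suffices to prove the bound with $\nrm\Theta/D$ on the right. Suppose no $D$ works. Then there is a sequence of networks, input laws and vectors $u$, with $l$ fixed and $n\to\infty$, such that
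\[
\nrm\Theta=1,\qquad|\E\nabla^rP_\emptyset|\to0\ \text{ for every }r\ge0.
\]

\emph{Tame tensors.} Call a sequence of tensor-valued functions \emph{tame} if it is built from the $P_S$ by a fixed finite number of the following operations:
\begin{itemize}
\item addition;
\item a linear map that does not depend on $x$ and has bounded operator norm;
\item multiplication of one mode by $\Diag(q(h_m))$, for a fixed polynomial $q$ and $1\le m\le d$.
\end{itemize}
Multiplying by $J_m$ and copying a mode are compositions of these operations. So by \eqref{eq:path} and the product rule, the gradient of a tame tensor is tame. Every tame $\xi$ satisfies $|\xi|=O(\Theta)$ pointwise. In particular $|\nabla\Theta|=O(\Theta)$, so $\Theta$ changes by a bounded factor over distance $2K$. Thus Lemma~\ref{lem:diff} applies to every tame $\xi$, with $\Theta=\Theta(x)$.

Call a tame $\xi$ \emph{null} if $\nrm\xi\to0$. The three operations preserve this property. We claim two further facts about tame $\xi$.
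\begin{enumerate}
\item[(i)] If $\xi$ is null, so is $\nabla\xi$. If $|\E\nabla^r\xi|\to0$ for all $r\ge0$, then $\xi$ is null.
\item[(ii)] If $\xi J_m$ is null, so is $\xi$.
\end{enumerate}

To prove them, let $\E_i$ average over $x_i$, let $v_i=\operatorname{Var}x_i$, and put $\mathsf d_i\xi=\E_i[(x_i-\E x_i)\xi]/v_i$. Write $\mathsf d\xi=(\mathsf d_i\xi)_i$. Lemma~\ref{lem:diff} gives
\begin{gather*}
\nrm{\mathsf d\xi-\nabla\xi}^2=O(\eta),\qquad\sum_i\nrm{\xi-\E_i\xi}^2=O(1),\\
\sum_i\nrm{\xi-\E_i\xi-(x_i-\E x_i)\mathsf d_i\xi}^2=O(\eta).
\end{gather*}
Expand $\xi$ in a product orthonormal basis whose $i$-th factor begins with $1$ and $(x_i-\E x_i)/\sqrt{v_i}$. The second bound weights each squared coefficient by the number of variables involved. The third bounds the total weight of the basis functions that are not multilinear. Let $\xi^{\le q}$ be the projection onto multilinear polynomials of degree at most $q$. Then
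\begin{equation}\label{eq:tail}
\nrm{\xi-\xi^{\le q}}^2=O(1/q+\eta),
\end{equation}
uniformly in $q\ge1$. If $\hat\xi_I$ are the multilinear coefficients, we also have
\[
\nrm{(\mathsf d\xi)^{\le q}}^2=\sum_{1\le|I|\le q+1}\Big(\sum_{i\in I}v_i^{-1}\Big)|\hat\xi_I|^2.
\]
Hence, for fixed $q$, the projection $\xi^{\le q+1}$ tends to zero if and only if both $\E\xi$ and $(\nabla\xi)^{\le q}$ do. Together with \eqref{eq:tail} for $\nabla\xi$, this gives the first part of (i). Induction on $q$, followed by \eqref{eq:tail}, gives the second part.

For (ii), each $A_m$ has a bounded right inverse, so it is enough to cancel one factor $\Delta_m$. Multilinear polynomials $\phi$ of degree $q$ in independent standardized variables with bounded fourth moments satisfy $\|\phi\|_{L^4}\le O(1)^q\nrm\phi$ \citep{MOO10}. Split the entries of $\xi$ with index $j$ according to whether $|z_{m,j}|\le T$. This gives
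\[
\nrm\xi\le\cosh^2(T)\nrm{\xi\Delta_m}+O(1)^q\max_j\Pr(|z_{m,j}|>T)^{1/4}+\nrm{\xi-\xi^{\le q}}.
\]
Let $n\to\infty$, then $T\to\infty$, then $q\to\infty$. This proves (ii).

\emph{All path tensors are null.} We show by downward induction on $|S|$ that if $P_S$ is null, then $P_{S'}$ is null for every $S'\supset S$. This is trivial for the full set. Otherwise go through the layers $m\in\{l,\dots,d\}\setminus S$ in increasing order. By the induction hypothesis it suffices to prove that $U=P_{S\cup\{m\}}$ is null. In doing so we may use that $P_{S'}$ is null whenever $S'$ contains $S$ and a layer $m'<m$ outside $S$.

In \eqref{eq:path}, the terms from layers below $m$ are null. The terms from layers above $m$ end with $A_{m+1}J_m$. By (i) and (ii), $U\Diag(h_m)+\xi A_{m+1}$ is null for some tame $\xi$. Since $A_{m+1}N_m=0$, the tensor $U\Diag(h_m)N_m$ is null.

Differentiate once more. By \eqref{eq:path}, $\nabla U$ is a null tensor plus a tame tensor times $A_{m+1}J_m$. The derivative falling on $h_m$ gives $N_m\Diag(U)J_m$, where $\Diag$ acts on the index $j_m$. So (i) and (ii) show that $N_m\Diag(U)+\xi'A_{m+1}$ is null for some tame $\xi'$. Hence $N_m\Diag(U)N_m$ is null. For any vector $p$, \eqref{eq:had} gives
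\[
|N_m\Diag(p)N_m|^2=p^\top(N_m\circ N_m)p\ge|p|^2/2.
\]
Thus $U$ is null, and the induction is complete.

By (i), $P_\emptyset$ is null. So every $P_S$ is null, which contradicts $\nrm\Theta=1$.
\end{proof}

\subsubsection{Recovering the layers in turn}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
With $D$ from Proposition~\ref{prop:nondeg}, let $\langle\phi\rangle$ be the vector that lists all entries of $\E\nabla_x^r\phi$ for $0\le r\le D$.

\paragraph{What can be computed.}
Call a function \emph{admissible} if it is a linear combination of $n^{O(1)}$ products, with coefficients of size $n^{O(1)}$. Each product has $O(1)$ factors, and each factor is $e^{\pm2z}$ or a derivative of $\tanh$ at $z$, for a regular form $z$. Partial derivatives of admissible functions are admissible. Let $\cO$ be a differential operator in $x$ of bounded order with admissible coefficients. We claim that $\langle\cO f\rangle$ can be estimated to any inverse-polynomial accuracy, once the parameters defining $\cO$ are known to a sufficient inverse-polynomial accuracy.

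Apply $\psi\,\partial_i\phi=\partial_i(\psi\phi)-\phi\,\partial_i\psi$ repeatedly. Each entry of $\langle\cO f\rangle$ becomes a sum of $n^{O(1)}$ terms $\E\partial_I(\psi f)$ with $\psi$ admissible. In $\psi$, multiply each factor $e^{\pm2z}$ by $\chi(z/\log n)$, where $\chi$ is smooth, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Call the result $\tilde\psi$. Regular forms are subgaussian, so the expectation changes by a tiny amount.

The function $F=\tilde\psi f$ depends only on $\Pi x$. By \eqref{eq:smooth}, $|\nabla^mF|\le O_m(1)\,n^{O(1)}$ with an exponent independent of $m$. So A.3 holds with a larger $K$. If the parameters are known to within $\epsilon$, we can evaluate a function $\hat\psi$ within $n^{O(1)}\epsilon$ of $\tilde\psi$ on $[-K,K]^n$. Theorem~\ref{thm:stein}, applied to fresh samples with the label $y\hat\psi(x)$, now proves the claim. Terms with no derivative, and the vectors $\langle\cO1\rangle$, are estimated by sample means.

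Suppose that layers $1,\dots,l-1$ have been recovered. We recover layer $l$ in two steps.

\paragraph{Step 1: directions.}
The matrix $Z=A_1^+\Delta_1^{-1}\cdots A_{l-1}^+\Delta_{l-1}^{-1}$ is a right inverse of $J_{l-1}$, with $Z=J_0=I$ for $l=1$. Its entries are admissible, because $\Delta_m^{-1}=\Diag(\cosh^2z_m)$. As row vectors, $(\nabla f)Z=(\partial f/\partial z_l)A_l$. Hence the matrix whose $i$-th column is $\langle((\nabla f)Z)_i\rangle$ equals $BA_l$, where $Bu=\langle u\cdot\partial f/\partial z_l\rangle$.

We can estimate this matrix. By Proposition~\ref{prop:nondeg}, $B$ has least singular value at least $n^{-O(1)}$. As in Theorem~\ref{thm:first}, we obtain the row span of $A_l$ and then its rows, up to scale, order and sign. For $l=d$ the span is a line and Lemma~\ref{lem:rows} is not needed. Since $\tanh$ is odd, we may relabel the true network to match the order and signs found. For $l=d$ this leaves an overall sign, $f=\pm h_d$.

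\paragraph{Step 2: scales and biases.}
Drop the subscript $l$ from $z_l$, $h_l$ and $N_l$. Let $\widetilde A$ be $A_l$ with rows $\tilde a_j$ of unit Euclidean norm. Let $\zeta_j=\tilde a_j\cdot h_{l-1}-\mu_j$, where $\mu_j$ is a sample estimate within $1$ of $\E[\tilde a_j\cdot h_{l-1}]$. Then $z_j=\alpha_j\zeta_j+\beta_j$ for an unknown pair
\[
\vartheta_j=(\alpha_j,\beta_j)\in[1/K,K]\times[-2K,2K].
\]
The vector field $Z\widetilde A^+e_a$ acts on functions of $\zeta$ as $\partial/\partial\zeta_a$. For $\vartheta=(\alpha,\beta)$ define
\[
X_{a,\vartheta}=\cosh^2(\alpha\zeta_a+\beta)\,\frac{\partial}{\partial\zeta_a},\qquad G_a=\frac{\partial f}{\partial h_a}.
\]
At the true parameters, $X_{a,\vartheta_a}=\alpha_a\,\partial/\partial h_a$.

Fix a neuron $j$ and a grid of mesh $\epsilon$ in the parameter rectangle, where $\epsilon$ is a small inverse power of $n$. A \emph{test} is a composition of at most eight operators, each with its own grid parameters. Each operator is some $X_{a,\vartheta}$, or multiplication by $\cosh^{-2}(\alpha\zeta_j+\beta)$ or by $e^{-2(\alpha\zeta_j+\beta)}$. For a candidate $\vartheta$ in the grid, consider the functions
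\[
W=X_{j,\vartheta}f+c_0+\sum_{a\ne j}\ \sum_{\vartheta'\text{ in the grid}}c_{a,\vartheta'}X_{a,\vartheta'}f,\qquad\|c\|_1\le n.
\]
Estimate all $\langle\cO X_{a,\vartheta'}f\rangle$ and $\langle\cO1\rangle$, for all tests $\cO$, to accuracy $\epsilon$. Accept $\vartheta$ if some $c$ makes all estimated entries of all $\langle\cO W\rangle$ at most $\sqrt\epsilon$ in magnitude. This is a linear program of polynomial size. By subgaussianity, $\langle\cO W\rangle$ is $n^{O(1)}$-Lipschitz in the parameters. So rounding parameters to the grid costs $n^{O(1)}\epsilon$.

\emph{Some candidate is accepted.} Let $v=Ne_j/N_{jj}$, so $v_j=1$ and $|v|\le2$. For $l<d$, the vector $G$ lies in the row span of $A_{l+1}$, and hence $\sum_av_aG_a=0$. The true parameters, with $c_0=0$ and $c_{a,\vartheta_a}=v_a\alpha_j/\alpha_a$, give $W=0$. For $l=d$ we have $G_j=\pm1$, and $c_0=-\alpha_jG_j$ gives $W=0$. So the grid point nearest to $\vartheta_j$ is accepted.

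\emph{Every accepted candidate is accurate.} Let $Q=N\Diag(p)N$ with $p=(N\circ N)^{-1}e_j$. The diagonal of $Q$ is $e_j$, and $|Q|\le2$ by \eqref{eq:had}. Put $\cQ=\sum_{a,b}Q_{ab}\,\partial_{h_a}\partial_{h_b}$. Each $G_a$, as a function of $h$, is constant along $\ker A_{l+1}$, which contains the range of $Q$. Moreover $W=c_0+\sum_a\rho_a(h_a)G_a$ for univariate functions $\rho_a$. Therefore
\[
\cQ W=\rho_j''(h_j)\,G_j,
\]
and all other neurons have been eliminated exactly.

Write $z=z_j$ and $\hat z=\alpha\zeta_j+\beta=\lambda z+\nu$, where $\lambda=\alpha/\alpha_j$. Let $H=\cosh^2z$ and $Y=\cosh^2\hat z$, with primes on them denoting $d/dz$. Then $\rho_j=\alpha_jY/H$ and $d/dh_j=H\,d/dz$. So $\rho_j''=\alpha_j\varphi(z)$, where
\[
\varphi=HY''-H'Y'-2Y.
\]
Since $H''=4H-2$,
\[
\varphi'=H(Y'''-4Y')=4\lambda(\lambda^2-1)H\sinh2\hat z.
\]
The operator $\cD=H^{-1}\sum_av_a\partial_{h_a}$ sends $\phi(z)G_j$ to $\phi'(z)G_j$ for any $\phi$. It follows that
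\[
e^{-2\hat z}(\cD+2\lambda)H^{-1}\cD\,\cQ W=8\alpha_j\lambda^2(\lambda^2-1)\,G_j.
\]
Up to rounding, the operator on the left is a combination of tests with total weight $n^{O(1)}$. Acceptance thus gives $|\lambda^2-1|\,|\langle G_j\rangle|\le n^{O(1)}\sqrt\epsilon$.

We have $|\langle G_j\rangle|\ge n^{-O(1)}$. For $l=d$ this is clear. For $l<d$ it is Proposition~\ref{prop:nondeg} at layer $l+1$, with $u=A_{l+1}e_j$. Hence $|\lambda-1|\le n^{O(1)}\sqrt\epsilon$. At $\lambda=1$, the function $\varphi$ is the constant $\cosh2\nu-1\ge2\nu^2$. The Lipschitz bound and the bound on $\langle\cQ W\rangle$ now give $\nu^2\le n^{O(1)}\sqrt\epsilon$. So $|\vartheta-\vartheta_j|\le n^{O(1)}\epsilon^{1/4}$.

We output the row $\alpha\tilde a_j$ and the bias $\beta-\alpha\mu_j$. For $l=d$, the remaining sign is that of $\E[X_{j,\vartheta}f]\approx\alpha_jG_j$.

\paragraph{Accuracy.}
Each of the $2d$ steps reaches any prescribed inverse-polynomial accuracy in polynomial time, provided the earlier steps reached a sufficient one. We fix these accuracies from the last step backwards. There are polynomially many estimates, each failing with probability at most $e^{-n}$, so a union bound completes the proof.
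\end{proof}

\subsubsection{Bernoulli--Gaussian weights}

\begin{proposition}\label{prop:random}
Let $n_0=n$, and let $n^{2\delta}\le n_l\le n^{-2\delta}n_{l-1}$ for $1\le l<d$. For these $l$, let $A_l$ have independent Bernoulli$(\theta_l)\times\mathcal N(0,1/(\theta_ln_{l-1}))$ entries, where $\log^2n\le\theta_ln_l\le n^{\delta/10}$. Let $A_d$ have independent $\mathcal N(0,1/n_{d-1})$ entries. Then, with probability $1-o(1)$, Assumptions A.2, B.2 and A.5 (for $l<d$) hold with $K=6$.
\end{proposition}

\begin{proof}
Fix $l<d$ and put $t=2\theta_ln_l$ and $s=1.05\,\theta_ln_{l-1}$, so $s\ge tn^{2\delta}/2$. All statements below hold with probability $1-o(1)$. Chernoff bounds give the fan-in and fan-out conditions and show that no column is zero. They also bound every overlap by $2\theta_l^2n_{l-1}+\log^2n\le2stn^{-2\delta}\le s/t^{10}$. A union bound puts all nonzero magnitudes in $[n^{-4},t/\sqrt s]$.

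The columns are independent, their squared norms are at most $t^3/s=o(n^{-\delta})$, and $\E A_lA_l^\top=I$. After truncation, the matrix Chernoff inequality \citep{Tro12} shows that all singular values are $1+o(1)$. Hence the projector onto the row span has diagonal entries at most $n^{-\delta}$.

For A.5(c), the $\ell_1$ norms of the rows agree up to a factor $1+o(1)$. Condition on the supports and let $u=\sqrt{2\log t}$. Take an input of neuron $j$. With probability at least $t^{-5}$, its standardized weight into $j$ exceeds $2u$ in magnitude while its other weights are at most $u$. These events are independent across inputs, and $s/t^5\ge n^\delta$. So every neuron has a probe $e_i$.

Finally, $A_d$ has norm $1+o(1)$, and its entries have magnitude between $n^{-4}$ and $o(1)$.
\end{proof}

\begin{remark}[Biases]
Assumption B.3 allows any biases that center the pre-activations up to a bounded offset. For uniform bits it holds with zero biases, by symmetry. So Theorem~\ref{thm:deep} learns the bias-free random networks of Proposition~\ref{prop:random} on $\{\pm1\}^n$ with no further assumption.
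\end{remark}

\section{Conclusion}

When the first layer is incoherent, the low-order moments of the data determine the expected derivatives of a smooth network to any inverse-polynomial accuracy. No density or score function is required. With sparse connectivity, these derivatives yield every layer of a deep $\tanh$ network from discrete inputs and one binary label.

The results have limits. The running time is polynomial, but its exponent is large, and the order $D$ in Proposition~\ref{prop:nondeg} is not explicit. We need a polynomial gap between the input dimension and the first width, where \citet{SA14} need only a polylogarithmic one. Our stable factorization allows a small polynomial fan-out, which is less than their $\sqrt k$. Dependent inputs are covered for the first layer only. The most interesting remaining case is that of rectifier networks, for which the Taylor expansion behind Theorem~\ref{thm:stein} is not available.

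\end{document}
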